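# High-Dimensional Shape Fitting with Extra Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

For a set $P$ of $n$ points in $\mathbb{R}^d$, let $R_k^{opt}(P)$ be the smallest $r$ such that some $k$-flat passes within distance $r$ of every point. We ask how closely this radius can be approached when $k$ and $d$ are both part of the input, and the algorithm may return a flat of dimension $k+s$. Put

$$\alpha(n,s)=\sqrt{\frac{\tau}{1-e^{-\tau}}},\qquad\text{where } \tau=\frac{2\ln n}{s+1}.$$

We give a randomized real-RAM algorithm that, for all $k$ and $s$, finds a flat of dimension at most $k+s$ and radius at most $(1+o(1))\,\alpha(n,s)R_k^{opt}(P)$ in $nd\cdot\operatorname{poly}(k,\log n)$ time. Conversely, for every efficiently computable $s=O(\log n)$ and every fixed $\delta>0$, no polynomial-time algorithm achieves the ratio $(1-\delta)\alpha(n,s)$ unless $\mathbb{NP}\subseteq\mathbb{BPP}$. As $\alpha(n,s)\to1$ when $s/\log n\to\infty$, this determines the trade-off between dimension and radius, including its leading constant.

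## 1 Introduction

Consider a set $P$ of $n$ points in $\mathbb{R}^d$. For a flat $\mathcal F$, write $\mathcal{RD}(\mathcal F,P)=\max_{p\in P}\operatorname{dist}(\mathcal F,p)$ for its *radius*, and let $R_k^{opt}(P)$ be the least radius of a $k$-flat. Computing such a flat is the worst-case analogue of principal component analysis: it reduces the dimension of the data while keeping every point close to its image.

The problem is $\mathbb{NP}$-hard already for lines [Meg90]. Har-Peled and Varadarajan [HV04], improving on [HV02], gave a $(1+\varepsilon)$-approximation in time $nd\exp(e^{O(k^2)}/\varepsilon^{2k+3})$. They also showed that polynomial dependence on $1/\varepsilon$ is impossible unless $\mathbb P=\mathbb{NP}$.

For large $k$, the known algorithms round a semidefinite program. The work of Nemirovski *et al.* [NRT99] gives a ratio of about $\sqrt{2\ln n}$ for the width ($k=d-1$) of a symmetric set. Varadarajan *et al.* [VVYZ07] obtained $O(\sqrt{\log n})$ for every $k$. They also strengthened a result of Brieden [Bri02] by ruling out the ratio $(\log n)^{c}$, for a small $c>0$, unless $\mathbb{NP}$ has quasi-polynomial algorithms. Sharper lower bounds are known for sums of $p$-th powers of distances with $p$ fixed [DTV11, GRSW16], and for Boolean quadratic programming [MZ24]. Fast algorithms with ratio $\operatorname{poly}(k,\log n)$ on well-conditioned inputs appear in [EKM+24].

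Since the target dimension is rarely a rigid constraint, one would like to know what a slightly larger flat can buy. For sums of powers of distances, sampling gives near-optimal flats of dimension $\operatorname{poly}(k/\varepsilon)$ [DV07]; see [SVWZ24] for bicriteria bounds with a min-max objective. These methods increase the dimension multiplicatively. Additive bounds come from work on fair PCA [STM+18, TSS+19], which implies that about $\sqrt{2n}$ extra dimensions suffice to match the optimum.

We determine the value of $s$ extra dimensions. With $\alpha(n,s)$ as in the abstract, our results are the following.

- **Minimum Radius $(k+s)$-flat.** In Section 3 we give a randomized real-RAM algorithm with ratio $(1+o(1))\alpha(n,s)$, uniformly in $k$, $s$ and $d$. It takes $nd\cdot\operatorname{poly}(k,\log n)$ time. The same algorithm achieves the ratio $1+\varepsilon$ with $O(\varepsilon^{-1}\log(n/\varepsilon))$ extra dimensions, however large $k$ is, in $nd\cdot\operatorname{poly}(k,\log n,1/\varepsilon)$ time.

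- **A Matching Lower Bound.** In Section 5 we show that, unless $\mathbb{NP}\subseteq\mathbb{BPP}$, no polynomial-time algorithm achieves $(1-\delta)\alpha(n,s)$. Here $\delta>0$ is any constant, $s=O(\log n)$ is any efficiently computable function, and $k$ is part of the input.

For $s=o(\log n)$, including $s=0$, the threshold is asymptotically $\sqrt{2\ln n/(s+1)}$. Constant ratios correspond to $s=\Theta(\log n)$. The ratio $2$ takes about $0.51\ln n$ extra dimensions, and the ratio $1+\varepsilon$ takes about $(\ln n)/(2\varepsilon)$ for small fixed $\varepsilon$.

Both proofs are most delicate in this last range. The algorithm first finds a fractional solution, a matrix $0\preceq X\preceq I$ of trace $d-k$, and must turn it into a projection. Gaussian rank reduction [SYZ08] does not produce a projection, and rounding different parts of the spectrum separately spends the extra dimensions several times. We instead bend the spectrum by the concave map $x\mapsto(1-e^{-\tau x})/(1-e^{-\tau})$ and draw a single random subspace. Conic integral geometry bounds the failure probability by a determinant, and the bending makes this determinant depend only on the trace of $X$. The price is the slope of the map at zero, which is $\alpha(n,s)^2$.

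For the lower bound, we build from a label cover instance a random point whose projection to $\mathbb{R}^m$ is a sum of independent symmetric vectors. If the instance is far from satisfiable, we can arrange that each summand has tiny variance. The sum can still be far from Gaussian, and its covariance is arbitrary. We prove in Section 4 that its tail is nevertheless essentially as heavy as that of a spherical Gaussian. Optimizing over $m$ gives $\alpha(n,s)$ again.

## 2 Preliminaries

The algorithm is analyzed on the real RAM, with elementary functions, Gaussian samples and cubic-time spectral decompositions treated as exact. The lower bound concerns rational inputs in the Turing model.

**Definition 2.1** For $\tau>0$ let $\rho(\tau)=\tau/(1-e^{-\tau})$, and let $\alpha(n,s)=\sqrt{\rho(2\ln n/(s+1))}$.

The function $\rho$ is increasing, $\rho(\tau)/\tau$ is decreasing, and $1\le\rho(\tau)\le e^{\tau/2}$. Near zero, $\rho(\tau)=1+\tau/2+O(\tau^2)$.

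### 2.1 Cones

We use the conic Crofton formula (see [ALMT14]) and the Gaussian Steiner formula [MT14] in the following form.

**Fact 2.2** *Let $K\subseteq\mathbb{R}^D$ be a closed convex cone that is not a subspace. There is a random variable $J\in\{0,\dots,D\}$, with $\Pr[J=i]$ equal to the $(D-i)$-th intrinsic volume of $K$, such that the following hold.*

*(i) For a uniformly random $m$-dimensional subspace $\mathcal L$,*
$$\Pr[\mathcal L\cap K\ne\{0\}]=2\Pr[J\in\{m-1,m-3,\dots\}].$$

*(ii) For a standard Gaussian vector $g$, the variable $\operatorname{dist}(K,g)^2$ is distributed as a chi-square variable with $J$ degrees of freedom.*

### 2.2 Symmetric Vectors

A random vector $Y$ is *symmetric* if $-Y$ has the same distribution. For independent symmetric $Y_1,\dots,Y_\ell$, *Lévy's inequality* states that

$$\Pr\big[\|Y_1+\dots+Y_\ell\|>x\big]\ge\tfrac12\Pr\big[\max_i\|Y_1+\dots+Y_i\|>x\big].$$

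In particular, a lower bound on the tail of a subsum holds for the whole sum, up to a factor of two.

## 3 Minimum Radius $(k+s)$-flat

Throughout this section $R=R_k^{opt}(P)$ and $0<\varepsilon\le1$. We assume $R>0$, since otherwise the greedy procedure below finds a flat of dimension at most $k$ containing $P$.

### 3.1 Averages of Flats

We first find a fractional solution in near-linear time. We use multiplicative weights [AHK12] with a PCA oracle, as in [STM+18]. A simplex of locally maximal volume (compare [GT01]) keeps the number of rounds small.

**Lemma 3.1** *In $nd\cdot\operatorname{poly}(k)$ time one can find a set $Q\subseteq P$ of $k+2$ points and a number $h$ with $R/2\le h\le(k+2)R$, such that for every flat $\mathcal F$ and every $p\in P$,*
$$\operatorname{dist}(\mathcal F,p)\le2h+2\sum_{q\in Q}\operatorname{dist}(\mathcal F,q).$$

*Proof:* Start greedily, as in [HV04]. Take any $q_0\in P$ as the origin. For $i=1,\dots,k+1$, let $q_i$ be the point farthest from the affine hull of its predecessors, at distance $g_i$. Then $g_1\ge\dots\ge g_{k+1}>0$.

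Consider the linear map that divides the $i$-th Gram–Schmidt coordinate by $g_i$, for $i\le k$, and the remaining component by $g_{k+1}$. It sends $P$ into a ball of radius $\sqrt{k+1}$, and its inverse expands $(k+1)$-volumes by at most $g_1\cdots g_{k+1}$. So no $(k+1)$-simplex on $P$ exceeds the greedy one in volume by more than a factor of $(2\sqrt{k+1})^{k+1}$. Now replace a vertex by a point of $P$ as long as this more than doubles the volume. After $\operatorname{poly}(k)$ swaps we stop at a simplex $Q$. Let $h$ be its smallest height.

Every $p\in P$ is within $2h$ of the $k$-flat spanned by the corresponding facet, so $R\le2h$. The projections of the vertices onto an optimal flat satisfy an affine dependence. Normalizing its largest coefficient to one shows that some height is at most $(k+2)R$.

Finally, the projection $p'$ of $p$ onto the affine hull of $Q$ has $\|p-p'\|\le2h$. By the stopping rule, its barycentric coordinates lie in $[-2,2]$. The inequality follows because $x\mapsto x-\operatorname{proj}(\mathcal F,x)$ is affine. ∎

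**Lemma 3.2** *In $nd\cdot\operatorname{poly}(k,\log n,1/\varepsilon)$ time one can find $k$-flats $\mathcal F_1,\dots,\mathcal F_T$, with $T=\operatorname{poly}(k,\log n,1/\varepsilon)$, such that for all $p\in P$,*
$$\frac1T\sum_{t}\operatorname{dist}(\mathcal F_t,p)^2\le(1+\varepsilon)R^2.$$

*Proof:* Let $\beta=\varepsilon/8$, $H=64(k+2)^2h^2/\beta$ and $T=\lceil64(k+2)^4\beta^{-3}\ln n\rceil$. In round $t$, give $p$ the weight $\prod_{t'<t}(1+\beta\operatorname{dist}(\mathcal F_{t'},p)^2/H)$, and normalize these weights to a distribution $w_t$. Mix $w_t$ with the uniform distribution on $Q$, in proportions $1-\beta$ and $\beta$.

Let $\mathcal F_t$ be a $k$-flat whose mean squared distance under the mixture is within a factor $1+\beta$ of the minimum. After centering at the weighted mean, this is rank-$k$ approximation in the Frobenius norm, which takes $O(nd(k+1)/\beta)$ deterministic time [GLPW16].

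The mean squared distance of $\mathcal F_t$ is at most $(1+\beta)R^2$. This has two consequences. First, $\sum_{q\in Q}\operatorname{dist}(\mathcal F_t,q)^2\le8(k+2)h^2/\beta$, so Lemma 3.1 and Cauchy–Schwarz give $\operatorname{dist}(\mathcal F_t,p)^2\le H$ for all $p\in P$. Second, the mean squared distance under $w_t$ is at most $(1+3\beta)R^2$.

The final total weight is therefore at most $n\exp(\beta T(1+3\beta)R^2/H)$. The final weight of $p$ is at least $(1+\beta)^{\sum_t\operatorname{dist}(\mathcal F_t,p)^2/H}$. Hence

$$\frac1T\sum_t\operatorname{dist}(\mathcal F_t,p)^2\le\frac{\beta}{\ln(1+\beta)}\Big((1+3\beta)R^2+\frac{H\ln n}{\beta T}\Big)\le(1+\beta)(1+4\beta)R^2,$$

which is at most $(1+\varepsilon)R^2$. ∎

### 3.2 Random Subspaces

The subspace in the next lemma has the matrix angular Gaussian distribution [Chi90]. Its expected projection was studied in [DLLM20]. We need a tail bound with the exact exponent.

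**Lemma 3.3** *Let $A$ be a symmetric $D\times D$ matrix with spectrum in $(0,1)$, and let $\Delta=A(I-A)^{-1}$. Let $S=\Delta^{1/2}\mathcal L$, where $\mathcal L$ is a uniformly random subspace of dimension $m$, $1\le m<D$. If $p^TAp<1$ and $0<\theta<1$, then*

$$\Pr\big[\|\operatorname{proj}(S,p)\|>1\big]\le2\,\theta^{-(m-1)/2}\sqrt{\frac{\det(I-(1-\theta)A)}{1-p^TAp}}.$$

*Proof:* Let $K=\{y:\|\Delta^{1/2}y\|\le\langle p,\Delta^{1/2}y\rangle\}$. This is a closed convex cone containing no line. If $w=\operatorname{proj}(S,p)$ has norm greater than one, then $\langle p,w\rangle=\|w\|^2\ge\|w\|$, so $\mathcal L\cap K\neq\{0\}$. We may thus assume that $K\ne\{0\}$.

By Fact 2.2 (i) and Markov's inequality, the probability in question is at most $2\theta^{-(m-1)/2}\,\mathbf E\,\theta^{J/2}$. By Fact 2.2 (ii),

$$\mathbf E\,\theta^{J/2}=\mathbf E\exp\big(-\tfrac12(\theta^{-1}-1)\operatorname{dist}(K,g)^2\big).$$

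Put $M=\Delta-\Delta^{1/2}pp^T\Delta^{1/2}$, so that $y^TMy\le0$ on $K$. Since $I+\Delta=(I-A)^{-1}$, we have

$$\det(I+M)=\det(I+\Delta)\,(1-p^TAp)>0.$$

As a rank-one perturbation of a positive definite matrix, $I+M$ is therefore positive definite. So is $I+\theta M$, and

$$\operatorname{dist}(K,g)^2\ge\min_{y\in\mathbb{R}^D}\big(\|g-y\|^2+\theta\,y^TMy\big)=g^T\theta M(I+\theta M)^{-1}g.$$

Now $I+(1-\theta)M(I+\theta M)^{-1}=(I+M)(I+\theta M)^{-1}$, so the Gaussian integral gives

$$\mathbf E\,\theta^{J/2}\le\sqrt{\frac{\det(I+\theta M)}{\det(I+M)}}\le\sqrt{\frac{\det(I+\theta\Delta)}{\det(I+\Delta)(1-p^TAp)}}.$$

The lemma follows from $(I+\theta\Delta)(I+\Delta)^{-1}=I-(1-\theta)A$. ∎

### 3.3 The Algorithm

Compute the flats of Lemma 3.2. The function $\frac1T\sum_t\operatorname{dist}(\mathcal F_t,x)^2$ is a nonnegative quadratic, and we move the origin to one of its minimizers. Its quadratic part $X$ is an average of projections of rank $d-k$. Thus

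$$0\preceq X\preceq I,\qquad\operatorname{tr}X=d-k,\qquad p^TXp\le(1+\varepsilon)R^2\quad\text{for all }p\in P.$$

Decompose $\mathbb{R}^d=E_0\oplus E\oplus E_1$ according to whether the eigenvalue of $X$ is $0$, lies in $(0,1)$, or is $1$. Let $X_E$ be the restriction of $X$ to $E$, and let $m=\operatorname{tr}X_E-s$, which is an integer. If $m\le0$, return $\mathcal F=E_0\oplus E$. Otherwise set

$$\tau=\frac{2\ln(6n/\varepsilon)}{s+1},\qquad A=\frac{I-e^{-\tau X_E}}{1-e^{-\tau}}.$$

Draw an $m$-dimensional subspace $S\subseteq E$ as in Lemma 3.3, and return $\mathcal F=(S\oplus E_1)^\perp$.

**Proof of Correctness.** Since $\dim E_1=d-k-\operatorname{tr}X_E$, we have $\dim\mathcal F\le k+s$ in both cases. Fix $p\in P$, with components $p_E\in E$ and $p_1\in E_1$. If $m\le0$, then $\operatorname{dist}(\mathcal F,p)^2=\|p_1\|^2\le(1+\varepsilon)R^2$.

Suppose that $m\ge1$, and let $r^2=(1+\varepsilon)^2\rho(\tau)R^2$. As $A\preceq\rho(\tau)X_E$ and $\rho(\tau)\ge1$,

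$$\|p_1\|^2+p_E^TAp_E\le\rho(\tau)\,p^TXp\le r^2/(1+\varepsilon).$$

So $\tilde p=p_E/\sqrt{r^2-\|p_1\|^2}$ satisfies $\tilde p^TA\tilde p\le1/(1+\varepsilon)\le1-\varepsilon/2$. Moreover, $\operatorname{dist}(\mathcal F,p)>r$ exactly when $\|\operatorname{proj}(S,\tilde p)\|>1$.

Apply Lemma 3.3 with $\theta=e^{-\tau}$. The choice of $A$ gives $\det(I-(1-\theta)A)=e^{-\tau(m+s)}$, and hence

$$\Pr[\operatorname{dist}(\mathcal F,p)>r]\le2e^{-\tau(s+1)/2}\sqrt{2/\varepsilon}<\frac1{2n}.$$

A union bound over $P$ finishes the analysis.

**Running Time.** The linear span of $\mathcal F_1,\dots,\mathcal F_T$ has dimension at most $(k+1)T$. The new origin can be chosen in this span, and $X$ is the identity on its orthogonal complement. All steps after Lemma 3.2 therefore take $d\cdot\operatorname{poly}(k,T)$ time. We have proved the following.

**Theorem 3.4** *Given $n$ points $P\subseteq\mathbb{R}^d$, integers $k,s\ge0$ and $0<\varepsilon\le1$, one can compute on the real RAM, in $nd\cdot\operatorname{poly}(k,\log n,1/\varepsilon)$ time, a flat $\mathcal F$ of dimension at most $k+s$ such that, with probability at least $1/2$,*
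$$\mathcal{RD}(\mathcal F,P)\le(1+\varepsilon)\,\alpha(6n/\varepsilon,s)\,R_k^{opt}(P).$$

Repeating the last step and keeping the best flat amplifies the success probability.

**Corollary 3.5** *(i) The algorithm achieves the ratio $\big(1+O(\frac{\log\log n}{\log n})\big)\alpha(n,s)$ in $nd\cdot\operatorname{poly}(k,\log n)$ time. (ii) It achieves the ratio $1+\varepsilon$ with $s=O(\varepsilon^{-1}\log(n/\varepsilon))$.*

*Proof:* For (i), take $\varepsilon=1/\ln n$ and use that $\rho(\tau)/\tau$ decreases. For (ii), use $\rho(\tau)\le e^{\tau/2}$ and rescale $\varepsilon$. ∎

## 4 Tails of Symmetric Sums

In this section $Y_1,\dots,Y_\ell$ are independent, symmetric, finitely supported random vectors, and $W=\sum_iY_i$.

### 4.1 Tilting

Let $Y$ be symmetric with covariance $\Gamma$, and let $h$ be a vector. Put

$$a=\langle h,Y\rangle,\qquad r=\sqrt{1+a^2},\qquad v=\mathbf Ea^2=h^T\Gamma h,\qquad\kappa=\mathbf Er\in[1,1+v/2].$$

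To *tilt $Y$ by $h$* is to reweight its distribution by the density $f=(r+a)/\kappa$. We call $v$ the *energy* of the tilt, and write $\mathbf Q$ and $\mathbf E_Q$ for probability and expectation after tilting. By symmetry, $\mathbf E_Q\,G(Y)$ equals $\mathbf E[rG(Y)]/\kappa$ for even $G$, and $\mathbf E[aG(Y)]/\kappa$ for odd $G$. In particular,

$$\mathbf E_QY=\Gamma h/\kappa.\tag{1}$$

So, up to the factor $\kappa$, the mean moves as it would for a Gaussian. The next lemma shows that the cost is essentially at most the Gaussian cost.

**Lemma 4.1** *Tilt each $Y_i$ in turn by a vector that may depend on $Y_1,\dots,Y_{i-1}$. Suppose that the energies always satisfy $v_i\le\beta$ and $\sum_iv_i\le2\Lambda$. Then every event $\mathcal E$ satisfies*
$$\Pr[\mathcal E]\ge\Big(\mathbf Q[\mathcal E]-\frac4{\beta^2\Lambda}\Big)e^{-(1+2\beta)\Lambda}.$$

*Proof:* In a single step, $\ln f=u-\ln\kappa$, where $u=\operatorname{arsinh}a$. We have $au\le a^2/2+r-1$, because the difference of the two sides vanishes at zero and has derivative $a-\operatorname{arsinh}a$. Thus

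$$\mathbf E_Q\ln f\le v/2+\kappa-1-\ln\kappa\le v/2+v^2/8.$$

Also $ru^2=u^2\cosh u\le8\sinh^2(u/2)\cosh^2(u/2)=2a^2$, so $\operatorname{Var}_Q\ln f\le2v$.

Under $\mathbf Q$, the total log-likelihood ratio is therefore at most $(1+\beta)\Lambda$ plus a centered martingale of variance at most $4\Lambda$. By Chebyshev's inequality, it exceeds $(1+2\beta)\Lambda$ with probability at most $4/(\beta^2\Lambda)$. ∎

### 4.2 One Dimension

**Lemma 4.2** *For every $0<\delta<1$ and all sufficiently large $z$, the following holds. If the $Y_i$ are real, $\sum_i\mathbf EY_i^2=1$, $Y_i^2\le z$ and $z\,\mathbf EY_i^2\le\delta/3$, then*
$$\Pr[W^2>(1-\delta)z]\ge e^{-(1+\delta)z/2}.$$

*Proof:* Let $\beta=\delta/3$ and tilt every $Y_i$ by $\sqrt z$. By (1), $\mathbf E_QW\ge(1-\beta/2)\sqrt z$. Since $r\le1+z$, we have $\operatorname{Var}_QW\le1+z$. The one-sided Chebyshev inequality gives $\mathbf Q[W>(1-\beta)\sqrt z]\ge\beta^2/9$. Now apply Lemma 4.1 with $\Lambda=z/2$. ∎

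### 4.3 Many Dimensions

Let $\psi(z)=z-1-\ln z$. For $z>1$, a spherical Gaussian in $\mathbb{R}^m$ has squared norm above $z$ times its mean with probability roughly $e^{-m\psi(z)/2}$. A tilt in a fixed direction yields only $e^{-m(z-1)/2}$. To recover the logarithmic term, we let the sum choose its direction as it goes. This imitates the Föllmer drift for Brownian motion (see [Leh13]).

**Lemma 4.3** *For every $0<\delta<1$ and every compact interval $\mathcal I\subset(1,\infty)$, there is a $\gamma\in(0,1)$ such that the following holds for all sufficiently large $m$ and all $z\in\mathcal I$. If $Y_i\in\mathbb{R}^m$, $\sum_i\mathbf E\|Y_i\|^2=1$, $\|Y_i\|^2\le\gamma$ and $\mathbf E\|Y_i\|^2\le m^{-3}$, then*
$$\Pr\big[\|W\|^2>(1-\delta)z\big]\ge e^{-(1+\delta)m\psi(z)/2}.$$

*Proof:* Fix $0<\beta\le\delta/6$ such that $\beta\le\psi$ and $(1+2\beta)(\psi+2\beta)\le(1+\delta/2)\psi$ on $\mathcal I$. The constants in $O(\cdot)$ below depend on $\beta$ and $\mathcal I$, but not on $\gamma$ or $m$. The $o(1)$ terms tend to zero uniformly as $m\to\infty$.

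**Normalizing.** Let $C$ be the covariance of $W$. Suppose that it has a unit eigenvector $u$ with eigenvalue $\lambda\ge z/(\beta m)$. Apply Lemma 4.2 to the variables $\langle u,Y_i\rangle/\sqrt\lambda$, with $\beta m$ in place of $z$. It gives $\|W\|^2>(1-\delta)z$ with probability at least $e^{-(1+\delta)\beta m/2}$, which suffices.

Otherwise, project all vectors onto the span of the eigenvectors with eigenvalue at least $\beta/m$. This does not increase any norm. The new covariance, still denoted $C$, has spectrum in $[\beta/m,\,z/(\beta m)]$ and trace $c\in[1-\beta,1]$.

Put $Z_i=C^{-1/2}Y_i$ and $\Gamma_i=\mathbf EZ_iZ_i^T$. Write $\langle x,y\rangle_C=x^TCy$, and $\|\cdot\|_C$ for the associated norm. Then $\|Z_i\|_C=\|Y_i\|$, and

$$\sum_i\Gamma_i=I,\qquad\operatorname{tr}\Gamma_i=O(m^{-2}),\qquad\|Z_i\|^2=O(\gamma m),\qquad\|x\|_C=O(\|x\|/\sqrt m).$$

**The schedule.** For $t\in[0,1]$, let

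$$\varphi(t)=\frac{z-1}{1+(z-1)t},\qquad b(t)=\int_0^t\varphi^2=z-1-\varphi(t).$$

Then $\int_0^1b=\psi(z)$ and $b(1)=(z-1)^2/z$. For $e=0,\dots,T$, put $\varphi_e=\varphi(e/T)$ and $b_e=\frac1T\sum_{l=1}^e\varphi_l^2$. Since $\varphi$ decreases, $b_e\le b(e/T)$. For a sufficiently large constant $T$, we thus have

$$\frac1T\sum_{e=1}^Tb_{e-1}\le\psi(z),\qquad b_T\le\frac{(z-1)^2}z,\qquad\frac1T\sum_{e=1}^T(b_{e-1}+\varphi_e)\ge(1-\beta)(z-1).\tag{2}$$

Partition the indices into $T$ *epochs*, so that the $\Gamma_i$ of each epoch sum to $I/T+o(1)$ in operator norm. Such a partition exists: under a uniformly random assignment, the squared Frobenius errors have expected total at most $\sum_i(\operatorname{tr}\Gamma_i)^2=O(1/m)$. Number the indices epoch by epoch, and let $e(i)$ be the epoch of $i$.

**The process.** We maintain a vector $\theta_i$, starting at $\theta_0=0$. Write $\theta^{(e)}$ for its value at the end of epoch $e$, with $\theta^{(0)}=0$. Throughout epoch $e$, tilt the $Z_i$ by

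$$h_e=\begin{cases}\theta^{(e-1)}&\text{if }\|\theta^{(e-1)}\|^2\le m(b_{e-1}+\beta),\\0&\text{otherwise.}\end{cases}$$

Let $r_i,\kappa_i,v_i$ be the quantities of Section 4.1 at step $i$, and let $\mathbf E_i$ denote $\mathbf Q$-expectation given the first $i-1$ steps. The update is

$$\theta_i=\theta_{i-1}+\varphi_{e(i)}\xi_i,\qquad\xi_i=\frac{Z_i}{\sqrt{r_i}}-\mu_i,\qquad\mu_i=\mathbf E_i\frac{Z_i}{\sqrt{r_i}}.$$

Thus $\theta$ is a $\mathbf Q$-martingale. As $\|h_e\|^2=O(m)$, every $v_i$ is $O(1/m)$. By (2), for large $m$ we always have

$$\sum_iv_i\le m(\psi(z)+2\beta).\tag{3}$$

The division by $\sqrt{r_i}$ cancels the extra variance that tilting creates. Indeed,

$$\mathbf E_i\xi_i\xi_i^T=\Gamma_i/\kappa_i-\mu_i\mu_i^T,\qquad\mathbf E_i\langle Z_i,\xi_i\rangle_C\ge\operatorname{tr}(C\Gamma_i)/\kappa_i-\langle\mathbf E_iZ_i,\mu_i\rangle_C,$$

where the inequality uses $r_i\ge1$. By Cauchy–Schwarz, both $y=\mu_i$ and $y=\mathbf E_iZ_i$ satisfy $yy^T\preceq v_i\Gamma_i$. Hence

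$$(1-o(1))\Gamma_i\preceq\mathbf E_i\xi_i\xi_i^T\preceq\Gamma_i,\qquad\mathbf E_i\langle Z_i,\xi_i\rangle_C\ge(1-o(1))\operatorname{tr}(C\Gamma_i).\tag{4}$$

It follows that $\mathbf E_Q\theta_i\theta_i^T\preceq O(1)\,I$, and that

$$\mathbf E_Q\|\theta^{(e)}\|_C^2=c\,b_e+o(1).\tag{5}$$

**The cutoff rarely matters.** Consider the martingale

$$N_i=\|\theta_i\|^2-\sum_{l\le i}\mathbf E_l\|\theta_l-\theta_{l-1}\|^2.$$

By (4) and $\|\xi_l\|^2=O(\gamma m)$, its second moment is at most

$$O(1)\sum_l\mathbf E_Q\big[\langle\theta_{l-1},\xi_l\rangle^2+\|\xi_l\|^4\big]=O(m+\gamma m^2).$$

At the last index $i$ of epoch $e-1$, the sum subtracted in $N_i$ is at most $m(b_{e-1}+o(1))$. So if $h_e\ne\theta^{(e-1)}$, then $N_i\ge\beta m/2$, and consequently $\|\theta^{(e-1)}\|_C^2=O(N_i^2/m^2)$. Together with (5) and the martingale property, this gives

$$\mathbf E_Q\langle h_e,\theta_\ell\rangle_C=\mathbf E_Q\langle h_e,\theta^{(e-1)}\rangle_C\ge c\,b_{e-1}-O(\gamma)-o(1).\tag{6}$$

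**The sum escapes.** Let $S_i=Z_1+\dots+Z_i$ and $x=(1-3\beta)\sqrt z$. Let $\mathcal E$ be the event that $\|S_i\|_C>x$ for some $i$, and put $q=\mathbf Q[\mathcal E]$. Let $\nu$ be the first such $i$, or $\ell$ if there is none. We estimate $\mathbf E_Q\langle S_\nu,\theta_\nu\rangle_C$ in two ways.

Since $\|S_\nu\|_C\le x+\sqrt\gamma$ and $\mathbf E_Q\|\theta_\nu\|_C^2\le\mathbf E_Q\|\theta_\ell\|_C^2$, equations (2) and (5) give

$$\mathbf E_Q\langle S_\nu,\theta_\nu\rangle_C\le(1-3\beta)(z-1)+O(\sqrt\gamma)+o(1).\tag{7}$$

For the other direction, let $D_i=\mathbf E_iZ_i=\Gamma_ih_{e(i)}/\kappa_i$. Both $D_i$ and the event $i\le\nu$ are determined by the first $i-1$ steps. Summing the increments of $\langle S_i,\theta_i\rangle_C$, and using $\theta_{i-1}=\mathbf E_i\theta_\ell$, we obtain

$$\mathbf E_Q\langle S_\nu,\theta_\nu\rangle_C=\mathbf E_Q\Big\langle\sum_{i\le\nu}D_i,\ \theta_\ell\Big\rangle_C+\mathbf E_Q\sum_{i\le\nu}\varphi_{e(i)}\,\mathbf E_i\langle Z_i,\xi_i\rangle_C.$$

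Every partial sum of the $D_i$ has Euclidean norm $O(\sqrt m)$, and so has $C$-norm $O(1)$. The full sum is $\frac1T\sum_eh_e$, up to an error of $C$-norm $o(1)$. Since $\nu=\ell$ outside $\mathcal E$, Cauchy–Schwarz and (6) show that the first term is at least

$$\frac cT\sum_eb_{e-1}-O(\sqrt q+\gamma)-o(1).$$

By (4), the second term is at least $(1-q)\frac cT\sum_e\varphi_e-o(1)$. Adding the two bounds and using (2) gives

$$\mathbf E_Q\langle S_\nu,\theta_\nu\rangle_C\ge(1-2\beta)(z-1)-O(\sqrt q+\gamma)-o(1).$$

Comparing with (7), we get $\beta(z-1)\le O(\sqrt q+\sqrt\gamma)+o(1)$. So if $\gamma$ is a small enough constant and $m$ is large, then $q$ is at least a positive constant $q_0$.

Lemma 4.1 with (3), followed by Lévy's inequality, now yields

$$\Pr[\|W\|>x]\ge\frac{q_0}4\exp\big(-(1+2\beta)(\psi(z)+2\beta)m/2\big).$$

The choice of $\beta$ completes the proof. ∎

## 5 A Lower Bound

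A *label cover* instance consists of a bipartite multigraph on $U\cup V$, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for every edge. A labeling $\lambda:U\cup V\to\Sigma$ satisfies the edge $e=(u,v)$ if $\pi_e(\lambda(u))=\lambda(v)$. The *value* is the largest probability with which a labeling satisfies a random edge.

**Fact 5.1** (Dinur and Steurer [DS14, Corollary 1.4]) *For every constant $c>0$, given a label cover instance of size $N$ with $|\Sigma|\le N$, it is $\mathbb{NP}$-hard to decide whether its value is $1$ or at most $(\log N)^{-c}$.*

Replace each $u\in U$ by $\deg(u)$ copies, and draw an edge by choosing a uniformly random copy and then a uniformly random edge of its original. This preserves the value. After enlarging $N$ polynomially, we may therefore assume that:

1. $|U|,|V|,|\Sigma|\le N$, and no vertex is isolated;
2. every edge has probability at least $1/N$, and the endpoint in $U$ of a random edge is uniform;
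3. the value is either $1$ or at most $(\ln N)^{-10}$.

**The Parameters.** Fix $0<\delta<1/5$ and a function $s(n)=O(\log n)$ computable in time $\operatorname{poly}(n)$. Let $n=N^{c_1}$, where $c_1$ is a large constant integer chosen below, and assume that $N$ is large. Put $L=\ln n$, $s=s(n)$ and $\tau=2L/(s+1)$. Note that $\tau$ is bounded below by a positive constant independent of $c_1$.

- **Case 1.** If $\tau>\ln(1/\delta)$, let $m=1$ and $z=\gamma=2(1-2\delta)L$.
- **Case 2.** Otherwise let $z=e^\tau$, $m^*=2L/\psi(z)$ and $m=\lfloor(1-2\delta)m^*\rfloor$. Here $z$ lies in a fixed compact subinterval of $(1,\infty)$, and $m=\Theta(L)$. Take $\gamma$ from Lemma 4.3.

In both cases $z\le2L$, the ratio $z/\gamma$ is bounded independently of $c_1$, and the tail bound of Lemma 4.2 or 4.3, respectively, is at least $n^{-(1-\delta)}$. Moreover,

$$\frac{zm}{m+s}\ge(1-3\delta)\rho(\tau).\tag{8}$$

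In Case 1 this follows from $\tau\ge(1-\delta)\rho(\tau)$. In Case 2 it follows from $(1-3\delta)m^*\le m\le m^*$ and the identity

$$\frac{zm^*}{m^*+s+1}=\frac{e^\tau\tau}{\tau+\psi(e^\tau)}=\rho(\tau).$$

**The Construction.** Assign distinct columns of a Hadamard matrix of order at most $2N$ to the labels. The rows and their negatives give a multiset $\mathcal H$ of at most $4N$ vectors in $\{\pm1\}^\Sigma$. A random member of $\mathcal H$ is symmetric and has uncorrelated coordinates.

We work in $\mathbb{R}^{U\times\Sigma}$, with standard basis $\mathbf e_{u,a}$. The set $P_0$ contains two kinds of points.

1. For every $u\in U$ and $\chi\in\mathcal H$, it contains $\sum_a\chi(a)\mathbf e_{u,a}$.

2. It contains $\Theta(N^4n^{1-\delta/2}L)$ independent samples of the following random point. Draw the endpoint $v\in V$ of a random edge. Independently for each $\sigma\in\Sigma$, draw an edge $e_\sigma=(u_\sigma,v)$ conditioned on $v$, and a vector $\chi_\sigma\in\mathcal H$. The point is
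$$p=\sum_{\sigma\in\Sigma}p_\sigma,\qquad p_\sigma=\sum_{a:\ \pi_{e_\sigma}(a)=\sigma}\chi_\sigma(a)\,\mathbf e_{u_\sigma,a}.$$

Handing each label of $v$ to its own neighbor is a signed analogue of Feige's partition systems [Fei98].

**Lemma 5.2** *If the value is $1$, there is a vector $y$ with $\|y\|^2=|U|$ and $|\langle y,p\rangle|=1$ for all $p\in P_0$.*

*Proof:* Let $y=\sum_u\mathbf e_{u,\lambda(u)}$ for a labeling $\lambda$ that satisfies all edges. The claim is clear for points of the first kind. For the second kind, $\langle y,p_\sigma\rangle$ is $\pm1$ if $\sigma=\lambda(v)$, and is $0$ otherwise. ∎

**Lemma 5.3** *If the value is at most $(\ln N)^{-10}$, then with probability at least $0.99$, every matrix $B\in\mathbb{R}^{(U\times\Sigma)\times m}$ with $\|B\|_F^2=|U|$ satisfies*
$$\max_{p\in P_0}\|B^Tp\|^2>(1-\delta)^2z.$$

*Proof:* Fix $B$, with rows $B_{u,a}$. If $\sum_a\|B_{u,a}\|^2>z$ for some $u$, then averaging over $\mathcal H$ shows that a point of the first kind works. So assume that all these sums are at most $z$.

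Given $v$, the vectors $Y_\sigma=B^Tp_\sigma$ are independent and symmetric. Put $w_{v,\sigma}=\mathbf E\|Y_\sigma\|^2$ and $w_v=\sum_\sigma w_{v,\sigma}$. The normalization of $B$ gives $\mathbf E_vw_v=1$.

Label each $u$ at random, choosing $a$ with probability at least $\|B_{u,a}\|^2/z$. Label each $v$ by a $\sigma$ maximizing $w_{v,\sigma}$. A random edge is then satisfied with probability at least $\mathbf E_v\max_\sigma w_{v,\sigma}/z$. With $\eta=L^{-4}$, it follows that

$$\mathbf E_v\max_\sigma w_{v,\sigma}\le z(\ln N)^{-10}\le\eta^2.$$

So some $v$ has $w_v-\eta^{-1}\max_\sigma w_{v,\sigma}\ge1-\eta$. This vertex is drawn with probability at least $1/N$, and we condition on it. It satisfies $w_v\ge1-\eta$ and $w_{v,\sigma}\le\eta w_v$ for all $\sigma$.

Call $\sigma$ *large* if $Y_\sigma$ can take a value of squared norm above $\gamma/2$. Let $K=\lceil2z/\gamma\rceil$, which is bounded independently of $c_1$.

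Suppose that $K$ labels are large. Choose such a value for each, with signs selected greedily so that their sum has squared norm above $z$. Each value has probability at least $1/(4N^2)$. By Lévy's inequality, $\|B^Tp\|^2>z$ with probability at least $\frac12(4N^2)^{-K}$.

Otherwise, discard the large labels. The remaining ones have total variance $w\ge(1-K\eta)w_v\ge1-\delta$. The vectors $Y_\sigma/\sqrt w$ have squared norm at most $\gamma$ and second moment at most $2\eta$. So Lemma 4.2 applies in Case 1, and Lemma 4.3 applies in Case 2. Together with Lévy's inequality, this gives $\|B^Tp\|^2>(1-\delta)^2z$ with probability at least $\frac12n^{-(1-\delta)}$.

Undoing the conditioning, we see that for large enough $c_1$ the set $\{p:\|B^Tp\|^2>(1-\delta)^2z\}$ has probability at least $n^{-(1-\delta/2)}$. As $B$ varies, these sets are halfspaces in the entries of $pp^T$, so their VC-dimension is at most $N^4+1$.

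The $\varepsilon$-net theorem [HW87] states that in VC-dimension $D$, a sample of size $O((D/\zeta)\log(D/\zeta))$ meets all sets of probability at least $\zeta$, with probability at least $0.99$. Our sample is large enough for $\zeta=n^{-(1-\delta/2)}$. ∎

**Combining the Blocks.** Let $j=m+s$, and place copies of $P_0\cup(-P_0)$ in $j$ mutually orthogonal coordinate blocks. The resulting set $P$ lies in dimension $d=j|U||\Sigma|$. For large $c_1$ we have $d\le n^\delta$ and $|P|\le n$. Pad $P$ to exactly $n$ points with rational points of its convex hull, which changes no radius. Set $k=d-j$.

If the value is $1$, take the orthogonal complement of the $j$ copies of the vector $y$ of Lemma 5.2. This flat shows that $R_k^{opt}(P)^2\le1/|U|$.

Now suppose that the conclusion of Lemma 5.3 holds, and consider any $(k+s)$-flat. Since the convex hull of $P$ is symmetric, translating the flat to the origin does not increase its radius. An orthonormal basis of its orthogonal complement forms a $d\times m$ matrix of squared Frobenius norm $m$. One of the $j$ blocks of this matrix has squared norm at least $m/j$. Applying Lemma 5.3 to a multiple of that block, and then (8), gives

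$$R_{k+s}^{opt}(P)^2>\frac{(1-\delta)^2}{|U|}\cdot\frac{zm}{m+s}\ge\frac{(1-5\delta)\,\alpha(n,s)^2}{|U|}.$$

The reduction takes randomized polynomial time. Rescaling $\delta$, we obtain the following.

**Theorem 5.4** *Fix $0<\delta<1$, and let $s(n)=O(\log n)$ be a nonnegative integer function computable in time $\operatorname{poly}(n)$. Unless $\mathbb{NP}\subseteq\mathbb{BPP}$, no randomized polynomial-time algorithm, given $n$ rational points $P$, an integer $k$ and a rational number $r^2>0$, distinguishes between*
$$R_k^{opt}(P)\le r\qquad\text{and}\qquad R_{k+s(n)}^{opt}(P)>(1-\delta)\,\alpha(n,s(n))\,r.$$
*In particular, none finds a flat of dimension at most $k+s(n)$ and radius at most $(1-\delta)\alpha(n,s(n))R_k^{opt}(P)$. This holds even for $d\le n^\delta$.*

Since $\rho$ is continuous and strictly increasing, Corollary 3.5 and Theorem 5.4 determine the cost of every constant ratio.

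**Corollary 5.5** *Fix $c>1$, let $\tau_c$ solve $\rho(\tau_c)=c^2$, and fix $0<\delta<2/\tau_c$. For large $n$, the algorithm of Section 3 achieves the ratio $c$ with at most $(2/\tau_c+\delta)\ln n$ extra dimensions, in $nd\cdot\operatorname{poly}(k,\log n)$ time. Unless $\mathbb{NP}\subseteq\mathbb{BPP}$, no polynomial-time algorithm achieves it for all $k$ with at most $(2/\tau_c-\delta)\ln n$ extra dimensions. For $c=1+\varepsilon$ with $\varepsilon\le1$, we have $2/\tau_c=1/(2\varepsilon)+O(1)$.*

## 6 Conclusions

Logarithmically many extra dimensions remove the exponential dependence on $k$ and $1/\varepsilon$ from flat fitting, while the running time stays near-linear in the input. Assuming $\mathbb{NP}\not\subseteq\mathbb{BPP}$, the function $\alpha(n,s)$ describes what these dimensions are worth.

Some questions remain. The hard instances have $k$ equal to a small power of $n$, whereas constant $k$ needs no extra dimensions [HV04]. We do not know the smallest $k$ for which $\alpha(n,s)$ is the correct threshold. Our lower bound also treats $\varepsilon$ as a constant, and so leaves open whether $(\ln n)/(2\varepsilon)$ extra dimensions remain necessary when $\varepsilon$ tends to zero quickly. Finally, it would be interesting to derandomize both the rounding and the reduction.
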